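Claude

*Autonomous unpublished manuscript*

*Mathematics*

# A Short Proof of Uniform Consistency for the Quantile Estimate Based on Transformed Moments

**ABSTRACT.** An elementary proof is given of Sborshchikovi's consistency theorem for the quantile estimate built from empirical transformed moments of orders up to $\alpha$. The $n$ observations are assumed to be i.i.d. and positive, with a finite mean and with continuous distribution and quantile functions. If $\alpha\to\infty$ and $\alpha=o(n)$, the estimate converges almost surely, uniformly on compact subintervals of $(0,1)$, and uniformly on $[0,1]$ when the support is bounded. The original theorem assumes two moments and asserts convergence in probability. The only limit theorems used are the strong law of large numbers and the Glivenko–Cantelli theorem. On compact subintervals of $(0,1)$, the condition $\alpha=o(n)$ can be relaxed to $\alpha=o(n^2)$. Two examples show that both growth conditions are sharp.

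**Key words:** quantile function, transformed moments, order statistics, strong uniform consistency

Let $X_1,X_2,\dots$ be independent positive random variables with a common continuous distribution function $F$ and quantile function $Q(x)=\inf\{t:F(t)\ge x\}$, $0<x<1$. Many estimates of $Q$ are weighted sums of order statistics; see [1–5]. Recently, Jacobsen and Neumeyer [6] studied local polynomial weights for smooth $Q$, and Lando and Tedesco [7] proved almost sure $L^p$ consistency, given $p$ moments, for weights that are integrals of beta densities. Sborshchikovi [8] proposed an estimate based on the transformed moments

$$m^+(j,F)=\int_0^\infty t\,[F(t)]^j\,dF(t),\qquad j=0,\dots,\alpha. \tag{1}$$

Theorem 2 of [8] asserts its uniform consistency in probability on $[\delta,1-\delta]$, for some $0\le\delta\le\frac12$. It assumes that $F$ is absolutely continuous with two finite moments, that $Q$ is continuous, and that $\alpha=o(n)$, with $\alpha\to\infty$ understood.

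The only earlier argument for this theorem known to us is the one in [8]. It splits the error into three parts by inserting two intermediate functions. These parts are treated by an approximation lemma from [9], a beta kernel inequality from [10], a variance bound, and a linearization of the kernel together with the stochastic boundedness of the empirical process.

This note proves the theorem by comparing each order statistic directly with $Q(x)$. No intermediate function is needed, and neither is any rate of convergence for the empirical distribution function. The tools are classical. Splitting a sum into near and far terms comes from Bernstein's proof of the Weierstrass theorem [11]; see also [9, Ch. VII]. Treating order statistics as responses at the fixed points $i/n$ is familiar from [3, 4, 6]. Inequality (5) below is a pointwise form of the binomial bound in [12], and we derive it directly. The bias expansions for smooth $Q$ in Theorem 1 of [8] are a separate result, neither used nor reproved here.

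We write $X_{(1)}<\dots<X_{(n)}$ for the order statistics (ties have probability zero), $\bar X_n$ for the sample mean, $\hat F_n$ for the empirical distribution function, and $\|\cdot\|_\delta$ for the sup-norm on $[\delta,1-\delta]$. When the support of $F$ is bounded, $Q$ is extended to $[0,1]$ by its one-sided limits. For a positive integer $\alpha=\alpha_n$ and $x\in[0,1]$, let $k$ be $\alpha x$ rounded to an integer, and put $p=k/\alpha$. Any rounding rule with $|k-\alpha x|<1$ may be used. Finally,

$$b(t)=(\alpha+1)\binom{\alpha}{k}t^k(1-t)^{\alpha-k},\qquad 0\le t\le1,$$

is the $Beta(k+1,\alpha-k+1)$ density. The dependence of $k$, $p$ and $b$ on $x$ and $\alpha$ is suppressed.

## Results

The estimate introduced in [8] is

$$\hat Q^+_{\alpha,n}(x)=\frac{(\alpha+1)!}{k!}\sum_{j=0}^{\alpha-k}\frac{(-1)^j\,m^+(j+k,\hat F_n)}{j!\,(\alpha-k-j)!}. \tag{2}$$

Since $m^+(j,\hat F_n)=n^{-1}\sum_i X_{(i)}(i/n)^j$, the binomial formula turns (2) into

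$$\hat Q^+_{\alpha,n}(x)=\sum_{i=1}^n w_iX_{(i)},\qquad w_i=\frac1n\,b\Big(\frac in\Big). \tag{3}$$

The weights $w_i$ are nonnegative and nonrandom. Denote their sum by $W=W(x)$.

**Theorem.** *Let $F$ be continuous with $F(0)=0$ and $EX_1<\infty$, and let $Q$ be continuous on $(0,1)$. If $\alpha\to\infty$ and $\alpha=o(n)$ as $n\to\infty$, then for every $0<\delta\le\frac12$,*

$$\|\hat Q^+_{\alpha,n}-Q\|_\delta\to0\quad\text{almost surely}.$$

*If the support of $F$ is bounded, this also holds for $\delta=0$.*

**Proof.** We first bound the weights. For $0<t<1$,

$$(\log b)'(t)=\frac{\alpha(p-t)}{t(1-t)}. \tag{4}$$

Thus $b$ increases on $[0,p]$ and decreases on $[p,1]$. Its maximum $b(p)$ is at most $\alpha+1$, because $b(p)/(\alpha+1)$ is a binomial probability. Integrating (4) from $p$ to $t$ and using $t(1-t)\le\frac14$ gives

$$b(t)\le b(p)\,e^{-2\alpha(t-p)^2}, \tag{5}$$

which extends to $t=0$ and $t=1$ by continuity. Also, $W$ is a Riemann sum for $\int_0^1b=1$, so

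$$|W-1|\le\sum_{i=1}^n\int_{(i-1)/n}^{i/n}\Big|b\Big(\frac in\Big)-b(t)\Big|\,dt\le\frac1n\int_0^1|b'(t)|\,dt\le\frac{2b(p)}{n}. \tag{6}$$

Now put $U_i=F(X_{(i)})$, so that $X_{(i)}=Q(U_i)$ almost surely. By the strong law and the Glivenko–Cantelli theorem, almost surely

$$\bar X_n\to EX_1,\qquad \max_{i\le n}\Big|U_i-\frac in\Big|\le\sup_t|F(t)-\hat F_n(t)|\to0. \tag{7}$$

Fix an outcome with these properties, let $\varepsilon>0$, and put $M=Q(1-\delta)<\infty$. Since $Q$ is uniformly continuous on $[\delta/2,1-\delta/2]$, there is an $h>0$ such that

$$|Q(u)-Q(x)|\le\varepsilon\quad\text{whenever } x\in[\delta,1-\delta],\ u\in[0,1],\ |u-x|\le3h.$$

Take $n$ so large that $1/\alpha\le h$ and $\max_i|U_i-i/n|\le h$. These conditions do not involve $x$.

Let $x\in[\delta,1-\delta]$. If $|i/n-p|\le h$, then $|U_i-x|\le3h$, and hence $|X_{(i)}-Q(x)|\le\varepsilon$. If $|i/n-p|>h$, then $w_i\le(\alpha+1)e^{-2\alpha h^2}/n$ by (5), while $|X_{(i)}-Q(x)|\le X_{(i)}+M$. Summing over both kinds of indices,

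$$|\hat Q^+_{\alpha,n}(x)-WQ(x)|\le\sum_{i=1}^nw_i|X_{(i)}-Q(x)|\le\varepsilon W+(\alpha+1)e^{-2\alpha h^2}(\bar X_n+M). \tag{8}$$

The last term does not depend on $x$, and it tends to zero because $\alpha\to\infty$. By (6), $|W-1|\le2(\alpha+1)/n\to0$ uniformly in $x$. As $0\le Q(x)\le M$, it follows that $\limsup_n\|\hat Q^+_{\alpha,n}-Q\|_\delta\le\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

This contains Theorem 2 of [8]. The condition $\alpha=o(n)$ was used only after (8), to show that $W\to1$, and away from the endpoints it can be weakened.

**Corollary.** *Let $F$ and $Q$ be as in the Theorem, and let $0<\delta\le\frac12$. If $\alpha\to\infty$ and $\alpha=o(n^2)$, then $\|\hat Q^+_{\alpha,n}-Q\|_\delta\to0$ almost surely.*

**Proof.** For $\alpha\ge2/\delta$ and $x\in[\delta,1-\delta]$ we have $p\in[\delta/2,1-\delta/2]$, so $p(1-p)\ge\delta/4$. Stirling's bounds $\sqrt{2\pi m}\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$, valid for $m\ge1$, give

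$$b(p)\le\frac{e\,(\alpha+1)}{2\pi\sqrt{\alpha p(1-p)}}\le2\sqrt{\frac\alpha\delta}.$$

(This is a bound of the kind that [8] takes from [10].) By (6), $W\to1$ uniformly on $[\delta,1-\delta]$, and (8) gives the conclusion as before. ∎

**Remark.** The proof of the Theorem also avoids two gaps in the printed argument of [8]. First, the variance bound (14) there holds for each fixed $x$ and does not by itself control the supremum over $x$. Second, for $0<k<\alpha$,

$$b'(t)=\alpha(\alpha+1)\,\frac{k-\alpha t}{k(\alpha-k)}\,\beta(t),$$

where $\beta$ is the $Beta(k,\alpha-k)$ density, and formula (15) there omits the leading factor $\alpha$. With this factor restored, that bound has order $\alpha^{3/2}/\sqrt n$ rather than $\sqrt{\alpha/n}$.

## Examples

The two distributions simulated in [8] show why the restrictions above are needed.

**Example 1.** Let $X_i\sim Beta(\frac12,1)$, so that $Q(x)=x^2$, and let $\alpha\to\infty$. The Theorem gives uniform convergence on $[0,1]$ when $\alpha=o(n)$. This condition is also necessary.

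Indeed, at $x=1$ the density $b(t)=(\alpha+1)t^\alpha$ is convex. Its trapezoidal sum $W-(\alpha+1)/(2n)$ is therefore at least its integral, which is $1$. For every $0<\varepsilon<1$, inequality (8) then gives

$$\hat Q^+_{\alpha,n}(1)\ge(1-\varepsilon)\Big(1+\frac{\alpha}{2n}\Big)-o(1)\quad\text{almost surely}.$$

If $\alpha/n\ge c>0$ along a subsequence, the lower limit of $\hat Q^+_{\alpha,n}(1)$ along it is almost surely at least $1+c/2>Q(1)$. So uniform consistency on $[0,1]$ fails, even in probability.

**Example 2.** Let $X_i\sim Exp(1)$, so that $Q(x)=-\log(1-x)$. The estimate takes at most $\alpha+1$ values as $x$ varies, while $Q$ is unbounded. Hence the supremum of the error over $(0,1)$ is infinite for every $n$. For the same reason, $\delta=0$ is impossible for every distribution with unbounded support.

For $\delta>0$ the Corollary applies, and its condition $\alpha=o(n^2)$ cannot be replaced by $\alpha=O(n^2)$. To see this, take $\alpha=2n^2$ and $x=\frac12$, so that $p=\frac12$. Integrating (5) gives $1\le b(p)\sqrt{\pi/(2\alpha)}$. For even $n$, the single weight $w_{n/2}=b(p)/n$ is therefore at least $2/\sqrt\pi>1$. By (7), $X_{(n/2)}\to Q(\frac12)=\log2$ almost surely. Consequently, along even $n$,

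$$\liminf\hat Q^+_{\alpha,n}\big(\tfrac12\big)\ge\frac{2}{\sqrt\pi}\log2>Q\big(\tfrac12\big)\quad\text{almost surely}.$$
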